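# How Many Priors Does It Take to Certify Sufficiency?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dominated model, functional conjugacy under one strictly positive prior yields a sufficient statistic (Orbanz, 2009). We ask how many priors are needed if conjugacy holds only approximately, in expected total variation. Suppose the parameter takes $N$ values, and the distance from sufficiency is to be bounded, in every model, by $\Lambda$ times the largest posterior error. For $\Lambda$ above an absolute constant, the logarithm of the required number of priors has exact order $N\Lambda^{-3/2}\sqrt{\log\log\Lambda}$, up to an additive $O(\log N)$. A corresponding law holds within the Gaussian location model on a cube. For weakly continuous models on $[0,1]^p$ that need not be dominated, even the exact implication requires a family whose metric entropy has the same order as that of the set of all priors. For such models, no family of priors yields approximate classical sufficiency.

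## 1 Introduction

A Bayesian model is *functionally conjugate* if its posterior is obtained by substituting a function of the data into a fixed family of distributions. Orbanz (2009, Theorem 4) showed that, in a dominated model with a strictly positive prior density, this function is a sufficient statistic. Sufficiency concerns the posterior under every prior, so the theorem says that it can be certified by examining a single prior.

Outside exponential families, posteriors are usually recovered from a summary of the data only approximately. One may then examine the summary under several priors, and hope that small errors under all of them force it to be nearly sufficient. We determine how many priors this takes. Say that a family of priors has *loss* at most $\Lambda$ if the distance from sufficiency never exceeds $\Lambda$ times the largest posterior error over the family. On $N$ parameter values, the optimal loss has the following orders, where $d$ is any sufficiently large fixed exponent.

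| Number of priors | Optimal loss |
|---|---|
| $1$ | $N$ |
| $N^d$ | $(N/\log N)^{2/3}(\log\log N)^{1/3}$ |
| $e^{cN}$, with $c>0$ fixed | $1$ |

Theorem 1 gives the trade-off between the last two rows, with matching upper and lower bounds. The lower bound does not require an unusual model. For $n$ Gaussian observations with mean in $[0,1]^p$, and any $\exp(o(n^{p/2}))$ priors, there is a statistic whose posterior error tends to zero under all of them, but which stays bounded away from sufficiency (Theorem 2). Theorems 3 and 4 show what happens when domination is dropped.

To see the obstruction, let two disjoint sets $A$ and $B$ of parameter values index the rows and columns of a table. A parameter in $A$ generates a random entry of its row, and a parameter in $B$ a random entry of its column. The statistic reports the entry, but not whether it came from a row or a column. A prior notices the omission only if it gives comparable weight to both explanations of many entries. The hardest tables to notice turn out to be unbalanced, with roughly $N/\Lambda$ rows and $N/\sqrt\Lambda$ columns. Our upper bound shows that no other model is essentially harder.

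## 2 Background

### 2.1 Formal Setting

The sample space $\Omega_x$, the parameter space $\Omega_\theta$ and the range $\Omega_s$ of a statistic $S$ are Polish, and all maps are Borel. A model is a Markov kernel $\theta\mapsto P_\theta$, and $X$ denotes the entire sample. We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

Let $J_\theta$ be the law of $(S(X),X)$ under $P_\theta$, let $P^S_\theta$ be its first marginal, and let $r_\theta(s)$ be the conditional law of $X$ given $S=s$. For a Markov kernel $k$ from $\Omega_s$ to $\Omega_x$, put

$$\ell_\theta(k):=\|J_\theta-P^S_\theta\otimes k\|=\mathbb E_\theta\|r_\theta(S)-k(S)\|. \tag{1}$$

Changing $P_\theta$ by $\delta$ in total variation changes $\ell_\theta(k)$ by at most $2\delta$.

### 2.2 Approximate Sufficiency

**Definition 1.** The *posterior error* of $S$ under a prior $\Pi$, and the *insufficiency* of $S$, are

$$\beta_\Pi:=\mathbb E\,\|\Pi(\cdot\,|X)-\Pi(\cdot\,|S)\|,\qquad \kappa:=\inf_k\sup_\theta \ell_\theta(k).$$

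The expectation refers to $\Theta\sim\Pi$ and $X\sim P_\Theta$.

The statistic is Bayesian sufficient if $\beta_\Pi=0$ for all $\Pi$. It is classically sufficient if one kernel has $\ell_\theta(k)=0$ for all $\theta$. Functional conjugacy under $\Pi$, with a posterior index that depends on the data through $S$, amounts to $\beta_\Pi=0$. More generally, if any function of $S$ reproduces the posterior with expected error $\varepsilon$, then $\beta_\Pi\le2\varepsilon$ by Jensen's inequality.

For a finite measure $\rho$ on $\Omega_\theta$, define

$$D(\rho):=\inf_k\int\ell_\theta(k)\,\rho(d\theta).$$

This functional is monotone and positively homogeneous. Insufficiency, and its comparison with posterior errors, go back to Le Cam (1974; 1986, Ch. 5). We use the following form.

**Lemma 1.** *Let $k_\Pi$ be the conditional law of $X$ given $S$ when $\Theta\sim\Pi$. Then*

$$\beta_\Pi=\int\ell_\theta(k_\Pi)\,\Pi(d\theta)\qquad\text{and}\qquad D(\Pi)\le\beta_\Pi\le2D(\Pi).$$

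*If $\Omega_\theta$ is finite, then $\kappa=\max_\Pi D(\Pi)$.*

*Proof.* Compare the law of $(\Theta,S,X)$ with the law that has the same $(\Theta,S)$ and $(S,X)$ marginals and makes $\Theta$ and $X$ independent given $S$. Computing their total variation distance conditionally on $(S,X)$ gives $\beta_\Pi$. Computing it conditionally on $(\Theta,S)$ gives the integral.

Since $k_\Pi(S)=\mathbb E[r_\Theta(S)|S]$, every kernel $k$ satisfies $\mathbb E\|k_\Pi(S)-k(S)\|\le\int\ell_\theta(k)\,d\Pi$. The triangle inequality yields $\beta_\Pi\le 2D(\Pi)$. The last claim is the minimax theorem for the finitely many convex functions $\ell_\theta$. □

Thus $\beta_\Pi=0$ gives a kernel that is correct for $\Pi$-almost every $\theta$. If $\Pi$ has full support, and $\Omega_\theta$ is finite or the model is continuous in total variation, the kernel is correct for every $\theta$. This is the form of Orbanz's theorem that we quantify. In general a null set must be excepted, since the model can be altered there without affecting the posterior.

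### 2.3 Earlier Work

Halmos and Savage (1949) proved that pairwise sufficiency implies sufficiency in dominated models, so two-point priors certify exact sufficiency there. They also gave an undominated counterexample. Blackwell and Ramamoorthi (1982) constructed a Bayesian sufficient statistic that is not classically sufficient. Fritz et al. (2023) discuss the corresponding gap for comparison of experiments. Work on approximate summaries, such as Hayashi and Tan (2018) and Bansal et al. (2026), bounds the size of the summary.

For the number of priors, the only bounds we know of are the two endpoints implicit in Lemma 1. The uniform prior on $N$ points has loss at most $N$, and the set of all priors has loss at most $1$.

## 3 Certifying Families of Priors

**Finite parameter spaces.** Let $\Omega_\theta$ have $N\ge2$ points.

**Definition 2.** A family $\mathcal M$ of priors has *loss at most $\Lambda$* if

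$$\kappa\le\Lambda\sup_{\Pi\in\mathcal M}\beta_\Pi$$

for every model on $\Omega_\theta$ and every statistic. The least size of such a family is denoted $M(N,\Lambda)$.

**Theorem 1 (Number of priors versus loss).** *There are absolute constants $c,C,\Lambda_0>0$ such that, for all $N\ge2$ and $\Lambda\ge\Lambda_0$,*

$$c\,\frac{N\sqrt{\log\log\Lambda}}{\Lambda^{3/2}}-\log(8N)\;\le\;\log M(N,\Lambda)\;\le\;C\,\frac{N\sqrt{\log\log\Lambda}}{\Lambda^{3/2}}+C\log N .$$

*The upper bound is achieved by strictly positive priors. The lower bound remains valid if only strictly positive likelihoods on finite sample spaces are admitted.*

The bounds can be inverted. If $m\ge N^d$ and $\xi:=N/\log m\ge\xi_0$, for suitable absolute constants $d$ and $\xi_0$, the optimal loss with $m$ priors has order $\xi^{2/3}(\log\log\xi)^{1/3}$.

**Consequences for exponential families.** Let $X_1,\dots,X_n$ be i.i.d. normal with identity covariance and mean $\theta\in[0,1]^p$. Let $m(n,\varepsilon)$ be the least size of a family $\mathcal M$ of priors such that, in this one model, every statistic with $\sup_{\Pi\in\mathcal M}\beta_\Pi\le\varepsilon$ has $\kappa\le1/4$.

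**Theorem 2 (Gaussian location model).** *There are $c_p,C_p>0$ and an absolute constant $\varepsilon_0>0$ such that, for $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c_p\,\psi-C_p\log n\le\log m(n,\varepsilon)\le C_p\,\psi+C_p\log n,\qquad \psi:=n^{p/2}\varepsilon^{3/2}\sqrt{\log\log(1/\varepsilon)} .$$

**Undominated models.** Now let $\Omega_\theta=[0,1]^p$. Call $\mathcal M$ *certifying* if, for every weakly continuous model and every continuous statistic, $\beta_\Pi=0$ for all $\Pi\in\mathcal M$ implies Bayesian sufficiency. Let $\mathcal N(\mathcal M,\delta)$ be the least number of closed $\delta$-balls covering $\mathcal M$ in the Wasserstein-1 distance, taken with respect to the maximum norm.

**Theorem 3 (Exact conjugacy without domination).**

*(i) If $\mathcal M$ is certifying, then no prior is singular to all its members. For convex $\mathcal M$, the converse holds.*

*(ii) If a countable union $\bigcup_j\mathcal M_j$ is certifying, then for some $j$,*

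$$\liminf_{\delta\to0}\ \delta^{p}\log\mathcal N(\mathcal M_j,\delta)>0 .$$

*This order is optimal, since the set of all priors has $\log\mathcal N=O(\delta^{-p})$.*

In particular, a family that is a locally Hölder function of finitely many hyperparameters is never certifying, because it is a countable union of sets with polynomial covering numbers. Classical sufficiency implies Bayesian sufficiency, so these necessary conditions also apply to certifying classical sufficiency.

If both exactness and domination are given up, even the set of all priors fails.

**Theorem 4 (Approximate conjugacy without domination).** *For every $\varepsilon>0$, there is a weakly continuous model with parameter space $[0,1]$ and compact sample space, and a continuous statistic, such that $\beta_\Pi\le\varepsilon$ for every prior $\Pi$, but $\kappa\ge1-\varepsilon$.*

**Discussion of assumptions.** The lower bounds are worst-case statements, in which the statistic is chosen after the priors. The statistics constructed for Theorem 2 are discontinuous, and we make no claim for narrower classes of summaries. Because of the additive logarithm, Theorem 1 does not determine the optimal loss for families smaller than a fixed power of $N$.

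## 4 Proof of Theorems 1 and 2

The lower bound hides a random table from all the priors at once. For the upper bound, we represent insufficiency by weights on pairs of parameter values, and cover all pairs by measures that have short descriptions. Throughout, $u$ is the uniform prior on $N$ points.

### 4.1 The Lower Bound

For disjoint nonempty sets $A,B\subset\Omega_\theta$, write

$$H_{A,B}(\Pi):=\sum_{a\in A,\,b\in B}\min\Big(\frac{\Pi_a}{|B|},\frac{\Pi_b}{|A|}\Big).$$

**Lemma 2.** *Let $0<\eta\le\exp(-e^2)$, and let $\mathcal M$ consist of $m\ge1$ priors on $N$ points. If*

$$\log(8Nm)<\tfrac1{120}\,N\eta^{3/2}\sqrt{\log\log(1/\eta)}, \tag{2}$$

*then there are disjoint nonempty $A,B$ with $H_{A,B}(\Pi)<2\eta$ for all $\Pi\in\mathcal M$.*

*Proof.* Put $L=\log(1/\eta)$, $G=\sqrt{\log L}$ and $R=N\eta^{3/2}$. The bound on $\eta$ gives $G^2\ge2$ and $2G^2\sqrt\eta\le1$. By (2), $RG>240$, and hence $N\eta\ge e^2$. Set

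$$n_A=\lfloor N\eta/e^2\rfloor\ge \frac{N\eta}{15},\qquad n_B=\lfloor N\sqrt\eta/G\rfloor\ge \frac{N\sqrt\eta}{2G}.$$

Then $n_A+n_B\le N$. Choose disjoint sets $A,B$ of these sizes uniformly at random.

*Step 1: Reduction to level sets.* Fix $\Pi$. For $t>0$, let

$$E_t=\{\theta:n_A\Pi_\theta>t\},\quad E'_t=\{\theta:n_B\Pi_\theta>t\},\quad v_t=\frac{|A\cap E_t|}{n_A},\quad v'_t=\frac{|B\cap E'_t|}{n_B}.$$

Integrating over levels gives

$$H_{A,B}(\Pi)=\int_0^\infty v_tv'_t\,dt,\qquad \int_0^\infty\Big(\frac{|E_t|}{n_A}+\frac{|E'_t|}{n_B}\Big)dt=2 .$$

If $H_{A,B}(\Pi)\ge2\eta$, some level therefore satisfies

$$vv'\ge\eta\Big(\frac{|E|}{n_A}+\frac{|E'|}{n_B}\Big)>0, \tag{3}$$

where we omit the index $t$. Each prior has at most $2N$ pairs $(E,E')$ that are not both empty, and these pairs do not depend on the random choice of $A$ and $B$.

*Step 2: Four cases.* By the choice of $n_A,n_B$, and since $|E|/n_A\ge v>0$, inequality (3) implies

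$$vv'\ge e^2u(E),\qquad vv'\ge G\sqrt\eta\,u(E'),\qquad v'\ge\eta. \tag{4}$$

Consequently, one of the following events occurs:

1. $v\ge G\sqrt\eta/e^2$ and $v\ge e^2u(E)$.
2. $v'\ge\sqrt\eta$ and $v'\ge e^2u(E')$.
3. $v\ge G\sqrt\eta/L$ and $v\ge e^2\eta^{-1/2}u(E)$.
4. $v'\ge\eta$ and $v'\ge L\,u(E')$.

Indeed, if $v\ge G\sqrt\eta/e^2$, then (4) gives event 1. If $v$ is smaller and $v'\ge\sqrt\eta$, it gives event 2. If $v'<\sqrt\eta$, it gives event 3 when $v\ge G\sqrt\eta/L$, and event 4 otherwise.

*Step 3: Each case is unlikely.* For $v_0>0$ and $\gamma\ge e$, put $j=\lceil n_A\max(v_0,\gamma u(E))\rceil$. A union bound over $j$-element subsets of $A$ yields

$$\mathbb P\{v\ge v_0,\ v\ge\gamma u(E)\}\le\binom{n_A}{j}u(E)^j\le(e/\gamma)^j\le\exp\big(-v_0n_A\log(\gamma/e)\big).$$

The same bound holds for $B$. For the four events, the exponents are in absolute value at least

$$\frac{RG}{15e^2},\qquad\frac{R}{2G\sqrt\eta},\qquad\frac{RG}{30},\qquad\frac{R(G^2-1)}{2G},$$

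respectively. Each is at least $RG/120$. The probability that some $\Pi\in\mathcal M$ has $H_{A,B}(\Pi)\ge2\eta$ is thus at most $8Nm\,e^{-RG/120}<1$. □

*Proof (Theorem 1, lower bound).* Given $A$ and $B$, define a model as follows.

- If $\theta\in A$, then $X=(\theta,b,0)$ with $b$ uniform on $B$.
- If $\theta\in B$, then $X=(a,\theta,1)$ with $a$ uniform on $A$.
- Otherwise, $X=\theta$.

The statistic $S$ deletes the third coordinate, if there is one. The kernel that restores its more probable value under $\Pi$ shows that $D(\Pi)\le H_{A,B}(\Pi)$.

For any kernel $k$, let $\bar g$ be the average over $s\in A\times B$ of the probability that $k(s)$ has third coordinate $1$. The average of $\ell_\theta(k)$ over $A$ is at least $\bar g$, and its average over $B$ is at least $1-\bar g$. Hence $\kappa\ge1/2$.

Let $\mathcal M$ have size $m$ and loss at most $\Lambda$, and put $\eta=1/(8\Lambda)$. If (2) held, Lemmas 1 and 2 would give a model with

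$$\Lambda\max_{\mathcal M}\beta_\Pi\le 2\Lambda\max_{\mathcal M}D(\Pi)<\tfrac12\le\kappa,$$

a contradiction. So (2) fails, which is the asserted bound. By (1), the strict inequality $2\Lambda\max_{\mathcal M}D(\Pi)<\kappa$ survives mixing each $P_\theta$ with a small multiple of the uniform law on $\Omega_x$. This makes the likelihood strictly positive. □

The same model gives the first row of the table in Section 1. For a single prior, take $A$ to be its least likely point and $B$ any other point. Then $\beta_\Pi\le2/N$, so the loss is at least $N/4$. Conversely, $u\ge\mu/N$ for every prior $\mu$, so $\beta_u\ge D(u)\ge\kappa/N$.

### 4.2 The Upper Bound

**Lemma 3.** *Fix a model on a finite parameter space, a statistic and a prior $\mu$. There are weights $f_{ab}\ge0$, indexed by pairs in the support of $\mu$, such that $\sum f_{ab}\ge D(\mu)/2$ and every finite measure $\rho$ satisfies*

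$$D(\rho)\ge\sum_{a,b}f_{ab}\min\Big(\frac{\rho_a}{\mu_a},\frac{\rho_b}{\mu_b}\Big).$$

*Proof.* Let $\Theta\sim\mu$, and let $\Theta'$ be a conditionally independent copy of $\Theta$ given $S$. Put

$$f_{ab}=\tfrac12\,\mathbb E\big[\|r_a(S)-r_b(S)\|\,;\ \Theta=a,\ \Theta'=b\big].$$

By Jensen's inequality, $\sum f_{ab}\ge\frac12\mathbb E\|r_\Theta(S)-k_\mu(S)\|\ge D(\mu)/2$. With $g=\rho/\mu$, the triangle inequality gives, for every $k$,

$$\sum f_{ab}\min(g_a,g_b)\le\tfrac12\,\mathbb E\big[g_\Theta\|r_\Theta(S)-k(S)\|+g_{\Theta'}\|r_{\Theta'}(S)-k(S)\|\big]\le\sum_a\rho_a\ell_a(k).\qquad□$$

The next lemma covers the large atoms of an arbitrary prior by pieces from a small catalogue. Locating an atom only up to a cell of $w$ points shortens the catalogue, at the price of a factor $w$ in mass.

**Lemma 4.** *Let $h\ge w\ge1$ and $t\ge1$ be real, and put $r=\lceil N/(ht)\rceil$. There is a set $\mathcal C(h,w,t)$ of at most $t(20h/w)^r$ measures with the following property. For every prior $\mu$, there is a list of at most $2t$ members whose sum $\nu$ has mass at most $2w$ and satisfies $\nu_a\ge\mu_a$ whenever $\mu_a\ge h/N$.*

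*Proof.* Partition $\Omega_\theta$ into at most $2N/w+1$ cells of at most $w$ points. Distribute the cells evenly among $\lfloor t\rfloor$ blocks. The largest number $q$ of cells in a block satisfies

$$q\le 4N/(wt)+2\le6rh/w.$$

A *unit* on a cell is the measure that gives mass $2h/N$ to each of its points. Let $\mathcal C$ consist of all sums of at most $r$ units from a single block, with repetition allowed. Then $|\mathcal C|\le t\binom{q+r}{r}\le t(20h/w)^r$.

Given $\mu$, place $\lfloor N\mu(I)/h\rfloor$ units on each cell $I$, and let $\nu$ be their sum. There are at most $N/h$ units, so $\nu$ has mass at most $2w$. If $a\in I$ and $\mu_a\ge h/N$, then $\nu_a\ge\mu(I)\ge\mu_a$, because $\lfloor z\rfloor\ge z/2$ for $z\ge1$. Group the units of each block into batches of size $r$, with at most one incomplete batch per block. This produces at most $N/(hr)+t\le2t$ members of $\mathcal C$. □

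*Proof (Theorem 1, upper bound).* For $\Lambda\ge N$, the uniform prior suffices. Otherwise put $\lambda=\Lambda/52$, where $\Lambda_0$ is large enough that $\lambda\ge e^e$. Let $L=\log\lambda$, $G=\sqrt{\log L}$ and $R=N\lambda^{-3/2}$.

*Step 1: The family.* Define

$$\mathcal C_1=\mathcal C(\lambda,\,1,\,L\sqrt\lambda),\qquad\mathcal C_2=\mathcal C(G\sqrt\lambda,\,\sqrt\lambda/L,\,\lambda),\qquad\mathcal C_3=\mathcal C(\lambda,\,\lambda,\,\sqrt\lambda/G).$$

The corresponding values of $r$ are $\lceil R/L\rceil$, $\lceil R/G\rceil$ and $\lceil RG\rceil$. Those of $\log(20h/w)$ are $O(L)$, $O(G^2)$ and $O(1)$. Hence $\log|\mathcal C_i|=O(RG+L)$ for each $i$.

Let $\mathcal M_0$ consist of the normalizations of the nonzero measures among

$$\lambda u,\qquad \nu+\nu'\quad(\nu\in\mathcal C_1,\ \nu'\in\mathcal C_2),\qquad\nu''+G\sqrt\lambda\,u\quad(\nu''\in\mathcal C_3).$$

The family $\mathcal M=\{(\Pi+u)/2:\Pi\in\mathcal M_0\}$ consists of strictly positive priors, and $\log|\mathcal M|=O(RG+\log N)$, as required.

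*Step 2: Covering all pairs.* Fix a model and a statistic, and choose $\mu$ with $D(\mu)=\kappa$. Lemma 4 provides lists $(\nu_i)$, $(\nu'_j)$ and $(\nu''_l)$ from the three catalogues. Let $\mathcal R$ be the list consisting of $\lambda u$, all sums $\nu_i+\nu'_j$, and all sums $\nu''_l+G\sqrt\lambda\,u$. Its total mass is at most

$$\lambda+\Big(2\lambda\cdot2+2L\sqrt\lambda\cdot\frac{2\sqrt\lambda}{L}\Big)+\Big(2\lambda+\frac{2\sqrt\lambda}{G}\cdot G\sqrt\lambda\Big)=13\lambda .$$

We claim that, whenever $\mu_a\ge\mu_b>0$,

$$\sum_{\rho\in\mathcal R}\min\Big(\frac{\rho_a}{\mu_a},\frac{\rho_b}{\mu_b}\Big)\ge1. \tag{5}$$

We use the inequality $\sum_{i,j}\min(x_i,y_j)\ge\min(\sum_i x_i,\sum_j y_j)$ for nonnegative numbers.

- If $\mu_a\le\lambda/N$, the term $\lambda u$ gives (5).
- If $\mu_a>\lambda/N$ and $\mu_b\ge G\sqrt\lambda/N$, the terms $\nu_i+\nu'_j$ give (5), since $\sum\nu_i$ dominates $\mu$ at $a$ and $\sum\nu'_j$ dominates it at $b$.
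- If $\mu_a>\lambda/N$ and $\mu_b<G\sqrt\lambda/N$, the remaining terms give (5), since $\sum\nu''_l$ dominates $\mu$ at $a$ and $G\sqrt\lambda\,u$ dominates it at $b$.

*Step 3: The loss.* By Lemma 3, (5), and the homogeneity and monotonicity of $D$,

$$\frac\kappa2\le\sum_{\rho\in\mathcal R}D(\rho)\le13\lambda\max_{\mathcal M_0}D\le26\lambda\max_{\mathcal M}D\le26\lambda\max_{\mathcal M}\beta_\Pi .$$

Thus $\mathcal M$ has loss at most $52\lambda=\Lambda$. □

### 4.3 The Gaussian Model

*Proof (Theorem 2).* For the upper bound, the laws of the sample satisfy $\|P_\theta-P_{\theta'}\|\le\sqrt n\,|\theta-\theta'|_2$. They therefore have a $1/24$-net of $O_p(n^{p/2})$ parameter values, the constant depending only on $p$. Apply Theorem 1 on this net with $\Lambda=1/(6\varepsilon)$. If all the resulting priors have $\beta_\Pi\le\varepsilon$, then (1) gives $\kappa\le1/6+2/24=1/4$.

For the lower bound, choose $b_p$ so that a standard normal vector lies in $(-b_p/2,b_p/2)^p$ with probability at least $8/9$. We may assume $\sqrt n\ge 2b_p$, since bounded $n$ is absorbed by the constants. Partition $[0,1]^p$ into $N=\lfloor\sqrt n/b_p\rfloor^p$ congruent cubes $Q_a$ with centers $c_a$.

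Let $\mathcal M$ be a family of $m$ priors, and let $\bar X$ be the sample mean. For each $\Pi\in\mathcal M$, choose a probability vector $\tilde\Pi$ with $\tilde\Pi_a\ge\mathbb P_\Pi(\bar X\in Q_a)$. Suppose (2) holds with $\eta=\varepsilon/4$, and let $A,B$ be the sets that Lemma 2 provides for these vectors.

The residual $X_1-\bar X$ is independent of $\bar X$ and has a nonatomic law free of $\theta$. Choose functions $U$ and $V$ of this residual that are uniform on $A$ and on $B$, respectively. Define

$$S=\begin{cases}(a,V,\bar X-c_a)&\text{if }\bar X\in Q_a,\ a\in A,\\ (U,b,\bar X-c_b)&\text{if }\bar X\in Q_b,\ b\in B,\\ \bar X&\text{otherwise.}\end{cases}$$

Let $F$ be the indicator of the second case. The pair $(S,F)$ determines $\bar X$, so it is sufficient, with some kernel $k^*$. Under $\Pi$, the best guess $\hat F(S)$ of $F$ errs with probability at most $H_{A,B}(\tilde\Pi)$. The kernel $s\mapsto k^*(s,\hat F(s))$ therefore shows that $D(\Pi)<2\eta$. Hence $\beta_\Pi<\varepsilon$ for all $\Pi\in\mathcal M$.

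Now let $k$ be any kernel, and put $g(s)=k(s)\{F=1\}$. For $\theta$ the center of a cube, let $O$ be the event that $\bar X$ falls in that cube. Its probability $\tau\ge8/9$ is the same for all centers. For $a\in A$ and $b\in B$,

$$\ell_{c_a}(k)\ge\mathbb E_{c_a}[g(S);O]-(1-\tau),\qquad\ell_{c_b}(k)\ge\mathbb E_{c_b}[1-g(S);O]-(1-\tau).$$

Averaging over $a$ and averaging over $b$ give the same law of $S$ on $O$. Adding the two averages yields $2\kappa\ge3\tau-2$, so $\kappa\ge1/3$. Thus (2) fails for $m=m(n,\varepsilon)$, which proves the lower bound. □

## 5 Proof of Theorems 3 and 4

The model used for Theorem 3(i) is the undominated example of Halmos and Savage (1949), with Lebesgue measure replaced by an arbitrary prior. Part (ii) combines it with Baire's theorem and a random packing. Theorem 4 adapts the category argument of Blackwell (1980), which also underlies Blackwell and Ramamoorthi (1982). Here the informative part of the observation begins at an unknown time, which allows the parameter space to be compact.

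*Proof (Theorem 3).* *Step 1: Necessity in (i).* Suppose $\mu$ is singular to every member of $\mathcal M$. Let $X=(S,F)$ have law

$$P_\theta=\tfrac12\,\delta_\theta\otimes\delta_1+\tfrac12\,\mu\otimes\delta_0 .$$

This model is weakly continuous. Under any $\Pi\perp\mu$, the flag $F$ is almost surely a function of $S$, so $\beta_\Pi=0$.

Now choose $\theta_1$ with $\mu\{\theta_1\}=0$, and use the prior $(\mu+\delta_{\theta_1})/2$. On the event $S\ne\theta_1$, we have $\mathbb P(F=1|S)=1/3$. On this event, the posterior probability of $\theta_1$ is $0$ if $F=1$ and $1/2$ if $F=0$. Hence $S$ is not Bayesian sufficient.

*Step 2: The converse.* Let $\mathcal M$ be convex, with no prior singular to all its members, and suppose that $\beta$ vanishes on $\mathcal M$. Given a prior $\Pi$, choose a countable mixture $\Pi^*$ of members that maximizes the mass of the part of $\Pi$ absolutely continuous with respect to $\Pi^*$. The maximum is attained by mixing a maximizing sequence. The remainder of $\Pi$ is singular to every member, so it is zero, and $\Pi\ll\Pi^*$.

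By convexity, $\Pi^*$ is a total variation limit of members of $\mathcal M$. Since $D$ is continuous in total variation, $D(\Pi^*)=0$. By Lemma 1, $\ell_\theta(k_{\Pi^*})=0$ holds $\Pi^*$-almost everywhere, and hence $\Pi$-almost everywhere. Thus $\beta_\Pi=0$.

*Step 3: A ball of priors with uniform overlap.* The overlap

$$|\mu\wedge\Pi|=\inf\Big\{\int f\,d\mu+\int(1-f)\,d\Pi\ :\ f\text{ continuous},\ 0\le f\le1\Big\}$$

is jointly upper semicontinuous, and the space of priors is compact. The sets

$$\{\mu:\ |\mu\wedge\Pi|\ge1/i\ \text{ for some }\Pi\in\overline{\mathcal M_j}\},\qquad i,j\in\mathbb N,$$

are therefore closed. By (i), they cover all priors. By Baire's theorem, one of them contains a ball. Fix its indices and put $\alpha=1/i$. We may assume that the center $\mu_0$ of the ball has a Lebesgue density bounded by some $K$, since such priors are dense.

*Step 4: Random packing.* Fix an integer $q$ with $q^{-p}\le\alpha/3$, and let $J=\lfloor\alpha/(6q\delta)\rfloor$. Divide $[0,1]^p$ into $J^p$ cubes, with $\mu_0$-masses $w_l\le KJ^{-p}$. Divide each cube into $q^p$ subcubes and select one uniformly, independently across cubes. Let $V_l$ be the interior and $z_l$ the center of the selected subcube. For small $\delta$, every realization of $\mu=\sum_l w_l\delta_{z_l}$ lies in the ball. So some $\Pi\in\overline{\mathcal M_j}$ satisfies $\sum_l\min(w_l,\Pi\{z_l\})\ge\alpha$.

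Fix a minimal cover of $\mathcal M_j$ by closed $\delta$-balls. It also covers $\overline{\mathcal M_j}$, so one of its centers $\Pi'$ is within $\delta$ of $\Pi$. An optimal coupling moves mass at most $2qJ\delta\le\alpha/3$ through a distance of $1/(2qJ)$ or more. Hence

$$\sum_l\min\big(w_l,\Pi'(V_l)\big)\ge2\alpha/3. \tag{6}$$

For fixed $\Pi'$, the summands are independent, lie in $[0,w_l]$, and have total expectation at most $q^{-p}\le\alpha/3$. By Hoeffding's inequality, (6) has probability at most $\exp(-2\alpha^2J^p/(9K))$. Since (6) always holds for some center,

$$\log\mathcal N(\mathcal M_j,\delta)\ge2\alpha^2J^p/(9K).$$

*Step 5: The set of all priors.* Order the $J^p$ cubes along a path of adjacent cubes. Move the mass of a prior to the centers, and round its cumulative masses along the path down to multiples of $J^{-p}$. This costs at most $2/J$ in Wasserstein distance and has at most $4^{J^p}$ outcomes. □

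*Proof (Theorem 4).* Fix $0<\eta<\min(\varepsilon,1)/2$ and an integer $q\ge1/\varepsilon$. Let $X=(Y,Z)$, where $Y\in\{1,\dots,q\}$ and $Z\in\{*,1,\dots,q\}^{\mathbb N}$, and let $S=Z$.

*Step 1: A compact model.* Let $\Omega_0$ be the set of pairs $(m,P)$, with $m\in\mathbb N\cup\{\infty\}$ and $P$ a law of $X$, such that:

- $Y$ is uniform;
- for $i<m$, $Y$ is independent of $(Z_1,\dots,Z_i)$, and $P(Z_i\ne *)\le\eta$;
- for finite $i\ge m$, $P(Z_i\ne Y)\le\eta$.

These conditions are closed, so $\Omega_0$ is compact and metrizable. The model $(m,P)\mapsto P$ is weakly continuous.

Let $k_i(z)$ retain $z$ and set $Y=z_i$ if $z_i\ne*$, drawing $Y$ uniformly otherwise. Then $\ell_{(m,P)}(k_i)\le\eta$ whenever $m\le i$ or $m=\infty$. Hence $D(\Pi)\le\eta+\Pi\{i<m<\infty\}$ for every $i$. Letting $i\to\infty$ gives $\beta_\Pi\le2\eta\le\varepsilon$ for every prior.

*Step 2: No kernel works for all parameters.* Given $k$, let $f(z)$ be the law of $Y$ under $k(z)$. A Borel map between Polish spaces is continuous on a dense $G_\delta$ set (Kechris, 1995, Theorem 8.38). Write such a set for $f$ as $\bigcap_jO_j$, with $O_j$ open, dense and decreasing.

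Recursively choose nonempty words $\omega_j$, occupying consecutive intervals $I_j$ of $\mathbb N$, such that every sequence equal to $\omega_j$ on $I_j$ lies in $O_j$. This is possible because there are only finitely many prefixes before $I_j$, and the word can be extended to accommodate each in turn. Then $f$ is continuous on the set $\Gamma$ of sequences that equal $\omega_j$ on $I_j$ for infinitely many $j$.

Let $Y$ be uniform. Independently of $Y$ and of each other, mark the intervals with probability $\eta$ each. For $m\le\infty$, let $Z^{(m)}$ equal $\omega_j$ on each marked $I_j$. At an unmarked position $i$, let it equal $*$ if $i<m$ and $Y$ otherwise. The law of $(Y,Z^{(m)})$ defines a parameter $\theta_m\in\Omega_0$.

Almost surely, all the sequences $Z^{(m)}$ lie in $\Gamma$, and $Z^{(m)}\to Z^{(\infty)}$. Since $Z^{(\infty)}$ is independent of $Y$,

$$\mathbb E\,f(Z^{(m)})\{Y\}\longrightarrow\mathbb E\,f(Z^{(\infty)})\{Y\}=1/q .$$

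For finite $m$, however, $Y$ is almost surely a function of $Z^{(m)}$. It is the eventual majority value among the first letters of the intervals, because $\eta<1/2$. Therefore $\ell_{\theta_m}(k)\ge1-\mathbb E f(Z^{(m)})\{Y\}$, and $\kappa\ge1-1/q\ge1-\varepsilon$.

*Step 3: Transfer to $[0,1]$.* Reparametrize by a continuous surjection from the Cantor set $\mathcal K\subset[0,1]$ onto $\Omega_0$, and interpolate the laws linearly across the gaps of $\mathcal K$. Append the deterministic coordinate $(d(\theta,\mathcal K),\ \theta\,d(\theta,\mathcal K))$ to both $X$ and $S$. The model remains weakly continuous.

The new coordinate reveals whether $\theta\in\mathcal K$, and reveals $\theta$ itself if it is not. Posterior error thus arises only on $\mathcal K$, where Step 1 applies. The bound of Step 2 persists, since the old model is a submodel of the new one. □
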